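# A Square-Root Algorithm for the K-th Best Zero-Inventory Ordering Policy and the K-th Shortest Walk

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the $K$ cheapest paths between two nodes of a directed network with $m$ arcs. The network is acyclic or has nonnegative costs, and paths may repeat nodes. For $K\ge m$, we find the $K$-th path deterministically in $O(\sqrt{mK}\log^{3/2}K)$ operations. The same amount of memory suffices to list the $K$ best paths in order, in implicit form, with $O(\log K)$ delay. In particular, the $K$-th best zero-inventory ordering policy for $n$ periods is found in $O(n\sqrt K\log^{3/2}K)$ time when $K\ge n^2$. The square-root saving extends to the ranking method for a fixed number of additive side constraints and, in a weaker form, to dynamic programs with tree-shaped solutions. For $m\le K\le m^{O(1)}$, we prove a lower bound of $\Omega(\sqrt{mK})$ for deterministic algorithms that only add and compare costs and are correct over every totally ordered commutative monoid. On acyclic networks, our algorithm is of this kind.

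Keywords: Economic lot sizing; Zero-inventory ordering policies; K best solutions; K shortest paths; Meet in the middle.

In the Economic Lot Sizing (ELS) problem, the demands of $n$ periods must be met on time at minimum setup, production and holding cost. Wagner and Whitin (1958) showed that some optimal plan orders only when the stock is empty. Such plans are called zero-inventory ordering (ZIO) policies. They correspond to the paths of an acyclic network with $O(n^2)$ arcs.

Sedeño-Noda (n.d.) posed the problem of ranking the $K$ best ZIO policies and gave an algorithm using $O(Kn^2)$ time and $O(Kn)$ space. His main application is to side constraints: policies are generated in order until a feasible one appears. Handler and Zang (1980) use ranking in a similar way for constrained shortest paths. In these applications $K$ can be huge and only one solution is finally wanted. This raises the question of whether all the preceding solutions must be generated and stored.

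The best general bound is due to Eppstein (1998), who finds the $K$ shortest paths of a network $(V,A)$ with $m$ arcs in $O(m+|V|\log|V|+K)$ time. For ZIO policies this gives $O(n^2+K)$. His method and later ones (see Eppstein (2014) and Tziavelis et al. (2022)) need time and memory at least proportional to $K$ in the worst case. Byers and Waterman (1984) use little memory, but do not list the paths in order. Minato et al. (2022) compress the cheap solutions with decision diagrams, and Tziavelis et al. (2023) select by rank either approximately or for restricted structures. Finding the $K$-th path is NP-hard when $K$ is written in binary (see Garey and Johnson (1979)). We know of no earlier worst-case bound sublinear in $K$, for general networks and costs, on either the time of exact selection or the memory of ranking with polynomial delay.

The closest ideas come from subset sums. Horowitz and Sahni (1974) search all the sums in about the square root of their number, and Schroeppel and Shamir (1981) list them in order with about that much memory. Both cut the instance at a fixed middle, and both measure their work against the number of *all* solutions. To obtain the square root of $K$ in an arbitrary network, the place of the cut must vary from path to path.

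We prove that the $K$ best paths of an acyclic or nonnegative network have an exact description of size $m+\sqrt{mK}$, up to logarithmic factors, which can be built in that time. Selection, ranking and optimization under side constraints are then carried out on the description. The gain over Eppstein's bound begins when $K$ exceeds the order of $m\log^3m$. We use heavy paths (Sleator and Tarjan (1983); see Bille et al. (2015) for acyclic networks) and pointer doubling. The new ingredient is a counting argument showing that heavy arcs chosen once, from short lists of best paths, serve every prefix and every cost threshold.

Section 1 states the problems. Section 2 constructs the description. Section 3 gives the algorithm and its consequences for ZIO policies and side constraints. Section 4 treats tree-shaped dynamic programs, Section 5 proves the lower bound, and Section 6 concludes.

## 1. The Economic Lot Sizing problem and the K-th best path problem.

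Period $i=1,\dots,n$ has demand $d_i\ge0$, unit production cost $p_i$, setup cost $f_i$ and unit holding cost $h_i$. We assume $d_n>0$ and write $d_{ij}=d_i+\dots+d_j$. A policy consists of production levels $x_i\ge0$ and stocks $I_i\ge0$ with
$$I_{i-1}+x_i-I_i=d_i\quad(i=1,\dots,n),\qquad I_0=I_n=0 .$$
Its cost is $\sum_i(p_ix_i+h_iI_i+f_iy_i)$, where $y_i=1$ if $x_i>0$ and $y_i=0$ otherwise. It is a ZIO policy if $x_iI_{i-1}=0$ for all $i$.

Take nodes $0,1,\dots,n+1$. Include an arc $(0,i)$ of cost zero whenever no demand precedes period $i$. For $1\le i<j\le n+1$ with $d_{i,j-1}>0$, include an arc $(i,j)$ of cost
$$f_i+p_id_{i,j-1}+\sum_{k=i}^{j-2}h_kd_{k+1,j-1}.$$
A ZIO policy is determined by its production periods, and each lot covers the demand up to the next such period. Hence ZIO policies correspond one to one, with equal costs, to the paths from $0$ to $n+1$. The network is built in $O(n^2)$ time.

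From now on $G$ is any directed network with $m\ge2$ arcs, no isolated nodes, origin $s$ and destination $t$. Parallel arcs are allowed. **We assume that $G$ is acyclic or that its costs are nonnegative.** A *path* may repeat nodes and arcs, and $c(P)$ is the sum of its arc costs. Arithmetic operations and comparisons take unit time, and a number takes unit space.

**Definition 1.** A *best-$q$ list* of a set $U$ of paths is a list of $\min\{q,|U|\}$ distinct members of $U$, sorted by cost, such that no omitted member is cheaper than a listed one.

The *ranking problem* asks for a best-$K$ list of the paths from $s$ to $t$. The *selection problem* asks only for the $K$-th member of such a list. Ties may be broken arbitrarily.

Write $P\cdot U$ for the set obtained by putting the path $P$ in front of every member of $U$. Let $N_L(U)$ be the number of members of $U$ of cost at most $L$. If $S$ is a best-$q$ list of $U$, then $P\cdot S$ is a best-$q$ list of $P\cdot U$, and
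$$N_L(P\cdot S)=\min\{q,\,N_L(P\cdot U)\}\qquad\text{for every }L. \tag{1}$$
Also, a best-$q$ list of a disjoint union is obtained by merging best-$q$ lists of its parts and keeping the first $q$ entries.

## 2. Determining a compact description of the K best paths.

We first normalize $G$. Add a new destination $t^*$ and a zero-cost arc $(t,t^*)$. Delete the nodes that cannot reach $t^*$; we assume that $s$ remains. At each node with more than two outgoing arcs, distribute these arcs through a balanced binary tree of zero-cost arcs. These changes preserve the paths, their costs and our assumption on $G$. There are now $M=O(m)$ nodes, and every node other than $t^*$ has one or two outgoing arcs.

Let $U(v)$ be the set of paths from $v$ to $t^*$. Fix an integer $B\ge2$ and put $J=\lceil\log_2(MB)\rceil$. Our starting point is the classical recursion of Bellman and Kalaba (1960).

**Lemma 1.** *Best-$B$ lists $S(v)$ of all the sets $U(v)$ can be computed in $O(MBJ)$ time, so that every listed path has fewer than $2^J$ arcs.*

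**Proof.** Let $S(t^*)$ consist of the empty path. For $v\ne t^*$, we make $S(v)$ a best-$B$ list of the *candidates* $a\cdot Q$, where $a=(v,u)$ is an arc and $Q\in S(u)$.

In the acyclic case, merge the lists in reverse topological order. With nonnegative costs, keep a heap that initially holds the empty path, and repeat the following until it is empty. Extract a cheapest path, starting at $u$ say. If $S(u)$ has fewer than $B$ entries, append the path to $S(u)$ and insert its extensions by the arcs entering $u$. The extracted costs never decrease, so the lists are as required. There are $O(MB)$ heap operations.

We claim that if $P\in U(v)$ is not listed, then $S(v)$ has $B$ members, all of cost at most $c(P)$. Write $P=a\cdot Q$ with $a=(v,u)$, and use induction on the number of arcs. If $Q\in S(u)$, then $P$ is a rejected candidate. Otherwise, by induction, $a\cdot S(u)$ supplies $B$ candidates of cost at most $c(P)$. The claim follows in both cases.

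Finally, every suffix of a listed path is listed, and there are at most $MB$ entries in total. So a listed path has fewer than $MB\le2^J$ arcs. ∎

**Definition 2.** At each node $v\ne t^*$, choose an outgoing arc that begins at least half of the members of $S(v)$, and call it *heavy*. The other outgoing arc, if there is one, is *light*.

For $0\le i\le J$, let $H(v,i)$ be the path that follows $2^i$ heavy arcs from $v$, and let $v_i$ be its last node. It is undefined if $t^*$ is reached earlier. Let $U(v,i)$ consist of the members of $U(v)$ that do not begin with $2^i$ heavy arcs. Put $U(v,J+1)=U(v)$. We call $(v,i)$ a *state* of *level* $i$.

The following unions are disjoint:
$$
\begin{aligned}
U(v,J+1)&=U(v,J)\ \cup\ H(v,J)\cdot U(v_J,J+1),\\
U(v,i)&=U(v,i-1)\ \cup\ H(v,i-1)\cdot U(v_{i-1},i-1)\qquad(1\le i\le J),\\
U(v,0)&=a\cdot U(u,J+1)\qquad\text{if }a=(v,u)\text{ is light.}
\end{aligned}\tag{2}
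$$
A term with an undefined $H$ is omitted. If $v$ has no light arc, then $U(v,0)$ is empty, except that $U(t^*,0)$ contains the empty path.

**Lemma 2.** *Best-$B$ lists $S(v,i)$ of all the sets $U(v,i)$ can be computed in $O(MBJ)$ time and space.*

**Proof.** The costs and last nodes of the paths $H(v,i)$ are obtained by doubling in $O(MJ)$ time. Lemma 1 gives the lists of level $J+1$, and the last line of (2) gives those of level $0$. Levels $1,\dots,J$ then require one merge of length $O(B)$ per state. Each new entry stores its cost, its initial piece (an arc or some $H(v,i)$), and a pointer to the entry that continues it. ∎

We now unfold (2) into a rooted tree, possibly infinite, whose nodes we call *cells*. A cell has a label $(P,v,i)$, where the *prefix* $P$ is a path from $s$ to $v$.

- Its *set* is $P\cdot U(v,i)$.
- Its *visible paths* are those of $P\cdot S(v,i)$.
- Its *key* is the cost of its $B$-th visible path, or $\infty$ if there are fewer than $B$.

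The root is $(\emptyset,s,J+1)$. A cell $(P,v,i)$ has one child $(P\cdot Q,u,i')$ for each term $Q\cdot U(u,i')$ in the formula for $U(v,i)$, in the order written. Here $Q$ may be empty.

If a cell has a finite key, then the sets of its children partition its set. The key is the $B$-th smallest cost in the set, so the key of a child is at least that of its parent.

**Definition 3.** An *expansion* is a finite family $X$ of cells with finite keys that is closed under taking parents. Its *frontier* $F$ consists of the cells outside $X$ that are the root or have their parent in $X$.

The sets of the frontier cells partition $U(s)$, and $|F|\le|X|+1$. The next lemma is the main step.

**Lemma 3.** *Let $X$ be an expansion whose keys are all at most $L$. Let $W$ be the set of paths of cost at most $L$ that are visible in its frontier. Then*
$$|X|\le 4(J+2)\,|W|/B .$$

**Proof.** Call a set of paths *aligned* if it is a union of sets of frontier cells. The set of each cell in $X\cup F$ is aligned, and a difference of aligned sets is aligned. We need three observations.

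(a) *If $Y$ is aligned, then $|Y\cap W|\ge\min\{B,N_L(Y)\}$.* This follows by adding (1) over the frontier cells that make up $Y$.

(b) *If $(P,v,i)\in X\cup F$, then the whole of $P\cdot U(v)$ is aligned.* This holds at the root, and we descend by induction. The first child of a cell of positive level has the same $P$ and $v$. For the second child, the set in question is $P\cdot U(v)$ minus the set of the first child. The child of a cell of level $0$ has level $J+1$, so the set in question is its own set.

(c) *Suppose that each node of a rooted binary tree carries a subset of $W$, and that children carry disjoint subsets of their parent's set. Then at most $|W|/q$ nodes have two children that each carry at least $q>0$ elements.* Indeed, any $k\ge1$ such nodes, with their children and ancestors, form a finite tree with more than $k$ leaves. These leaves carry disjoint sets of size at least $q$.

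Call a cell of $X$ *special* if it belongs to one of the following classes.

*Class 1: cells with no child in $X$.* Their sets are disjoint, and by (a) each contains at least $B$ members of $W$. There are at most $|W|/B$ such cells.

*Class 2: cells $(P,v,0)$ of level $0$.* The key is at most $L$ and $B\ge2$. So $v$ has a light arc, and at least $B$ paths of cost at most $L$ continue $P$ through it. By (1), the list $P\cdot S(v)$ then has $B$ members, all of cost at most $L$. At least $B/2$ of them continue $P$ through the heavy arc.

The paths continuing $P$ through the light arc form the set of the cell. Those continuing through the heavy arc form its complement in $P\cdot U(v)$. By (b) both sets are aligned, and by (a) each contains at least $B/2$ members of $W$. Apply (c) to the tree of all paths starting at $s$, where a path carries the members of $W$ that extend it. It follows that at most $2|W|/B$ prefixes $P$ occur in this class.

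Distinct cells of this class have distinct prefixes. Otherwise they would have the same nonempty set, so one would descend from the other. But the proper descendants of a cell of level $0$ have longer prefixes. Thus the class has at most $2|W|/B$ cells.

*Class 3: cells $(P,v,J+1)$ whose second child is in $X$.* The list $P\cdot S(v)$ consists of $B$ paths of cost at most $L$. By Lemma 1 they all belong to $P\cdot U(v,J)$, the set of the first child. The second child also has key at most $L$. By (a), the set of each child contains at least $B$ members of $W$. Applying (c) to the tree of cells, we find at most $|W|/B$ such cells.

There are therefore at most $4|W|/B$ special cells. Any other cell of $X$ has a child in $X$ whose level is smaller by one. So every cell of $X$ reaches a special cell by descending at most $J+1$ steps. A special cell is reached in this way from at most $J+2$ cells, namely itself and its nearest ancestors. ∎

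Put $R=\lceil4(J+2)K/B\rceil$. Start with $X$ empty, and repeatedly move a frontier cell of minimum key into $X$. Stop when $|X|=R$ or when all frontier keys are infinite.

**Theorem 1.** *When this process stops, the frontier has at most $R+1$ cells, and every best-$K$ list of its visible paths is a best-$K$ list of $U(s)$.*

**Proof.** The bound follows from $|F|\le|X|+1$. If all frontier keys are infinite, then every path is visible. Otherwise $|X|=R$; let $L$ be the largest key in $X$. Keys never decrease from parent to child, so all frontier keys are at least $L$. Hence every path that is not visible in the frontier costs at least $L$. By Lemma 3, at least $RB/(4(J+2))\ge K$ visible paths cost at most $L$. ∎

The $K$ best paths are thus initial segments of at most $R+1$ sorted lists. These lists are not stored separately: each is a prefix followed by one of the $M(J+2)$ shared lists $S(v,i)$.

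## 3. A K-th best path algorithm.

We use the following result of Frederickson and Johnson (1982). Given $q$ sorted arrays with constant-time access to their entries, the $K$-th smallest entry can be found by a deterministic comparison algorithm in $O(q\log(2+K/q))$ time.

Put
$$\lambda=\log_2(m+K),\qquad \Phi=m\lambda+\sqrt{mK}\,\lambda^{3/2}.$$

**K-th Best Path (KBP) Algorithm;**

```
     /* Shared lists */
(1)  Normalize G; set B = 2 + ceil(sqrt(K*lambda/m)); compute J and R;
(2)  Compute the lists S(v), the heavy arcs and the lists S(v,i);
     /* Prefixes */
(3)  Create a heap F containing the root cell; set k = 0;
(4)  While (k < R) and (the minimum key in F is finite) do
(5)      Extract a cell of minimum key; insert its children; k = k + 1;
     /* Selection */
(6)  Let K' be the minimum of K and the number of visible paths in F;
(7)  Select the K'-th smallest visible cost C;
(8)  For each cell e in F, let z(e) count its visible costs below C;
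(9)  Increase the z(e) over entries of cost C until their sum is K';
(10) Return F, z and a visible path of cost C;
```

If $K'<K$, the algorithm reports that only $K'$ paths exist. The first $z(e)$ visible paths of each cell $e$ are the *chosen paths*. The *name* of a chosen path is its cell together with its position in the list of that cell.

**Theorem 2.** *Let $G$ be acyclic or have nonnegative costs.*

1. *The KBP algorithm finds the cost and the name of a $K$-th best path, or reports that there are fewer than $K$ paths, in $O(\Phi)$ time and space.*
2. *Afterwards, the costs and names of the $K$ best paths can be output in order, in $O(\lambda)$ time each, using $O(\Phi)$ space in total.*

*A name can be converted into its path in $O(\log m)$ time per arc. For $K\ge m$ we have $\Phi=O(\sqrt{mK}\log^{3/2}K)$.*

**Proof.** By Theorem 1, the chosen paths, once sorted, form a best-$K$ list. We have $J=O(\lambda)$, $R=O(\sqrt{mK\lambda})$ and $\log R=O(\lambda)$.

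Lines (1)–(2) take $O(MBJ)=O(\Phi)$ time. A cell stores the cost of its prefix, the last nonempty piece of that prefix, and a pointer to the rest. Its children and their keys are obtained in constant time, so lines (3)–(5) take $O(R\lambda)$ time.

Each visible cost is available with one addition. The quoted selection algorithm therefore performs line (7) in $O(R\lambda)$ time, with short lists padded implicitly by $\infty$. Lines (8)–(9) need two binary searches per cell. Since $R\lambda=O(\Phi)$, part 1 follows.

For part 2, merge the chosen segments with a heap that holds one entry per frontier cell. Each output takes $O(\log R)$ time, and nothing is retained about the paths already output.

The stored pointers trace a path in time proportional to its number of arcs in the normalized network. Each original arc corresponds to $O(\log m)$ of these. ∎

**Corollary 1.** *A $K$-th best ZIO policy can be found in $O((n^2+n\sqrt K)\log^{3/2}(n+K))$ time and space. After this computation and within the same space, the $K$ best ZIO policies can be written out in order, in $O(n)$ time each.*

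**Proof.** Apply Theorem 2 to the network of Section 1. We may assume $K\le2^n$, so $\lambda=O(n)$. In the normalization, replace the balanced trees by chains that offer the arcs $(i,j)$ in increasing order of $j$. Balance was used only for tracing paths. An arc $(i,j)$ now corresponds to $O(j-i)$ arcs, so a policy is traced in $O(n)$ time. ∎

We turn to side constraints. Let $g_0,\dots,g_r$ be further real arc weights, added along paths. Call $P$ *feasible* if $g_l(P)\le\beta_l$ for $l=1,\dots,r$. For ZIO policies, examples are a limit on the number of setups and the emission cap of Retel Helmrich et al. (2015).

**Theorem 3.** *Let $r$ be fixed, and let $G$ be as in Theorem 2.*

1. *Among the chosen paths, a feasible one minimizing $g_0$ can be found, or shown not to exist, in $O(\Phi\lambda^{r+1})$ time.*
2. *Suppose that a feasible path exists, and that the number $K^*$ of paths costing no more than the cheapest feasible path is finite. Then a cheapest feasible path can be found, without knowing $K^*$, in time*
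$$O\big((m+\sqrt{mK^*})\log^{r+5/2}(m+K^*)\big).$$

**Proof.** Store the additional weights with every list entry, every $H(v,i)$ and every prefix. For each state, represent the member $Q$ in position $k$ of its list by the point $(k,g_1(Q),\dots,g_r(Q))$ with value $g_0(Q)$. A range tree (Bentley (1980)) on these points is built in $O(B\log^{r+1}B)$ time. It returns a point of minimum value in any axis-parallel box in $O(\log^{r+1}B)$ time.

For each frontier cell $e$, with prefix $P$, query the tree of its state with the box
$$k\le z(e),\qquad g_l(Q)\le\beta_l-g_l(P)\quad(l=1,\dots,r).$$
Add $g_0(P)$ to the answer and keep the best result. The total time is $O((MBJ+R)\lambda^{r+1})$, which proves part 1.

For part 2, take $g_0=c$ and run the algorithm with $K=m,2m,4m,\dots$ until some chosen path is feasible. The cheapest feasible chosen path is optimal, since no omitted path is cheaper. By (1), the process stops at the latest when $K\ge K^*$. The running times are bounded by a geometric sum. ∎

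Part 1 also applies to the Lagrangian ranking of Handler and Zang (1980). There $c$ is the penalized cost and $g_0$ is the true cost. Their stopping test needs only the $K$-th penalized cost and the best feasible value among the first $K$ paths.

## 4. Dynamic programs with tree-shaped solutions.

Some recursions combine two subproblems, as in multi-echelon lot sizing (Zangwill (1969)) and parsing (Huang and Chiang (2005)).

**Definition 4.** A *dynamic program of size $m$* is a sequence of $m$ subproblems, each of one of three types.

- An *elementary* subproblem has one solution, with a given real cost.
- A *choice* has as solutions the disjoint union of the solutions of two earlier subproblems.
- A *combination* has as solutions the pairs of solutions of two earlier subproblems, and their costs are added.

A solution is thus a tree, and different trees count as different solutions. We reduce such a program to a network. The reduction uses the known device of traversing trees of small Strahler number with a short stack (see Esparza et al. (2011)).

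**Theorem 4.** *For every integer $\rho\ge1$ and $K\ge2$, the $K$-th smallest solution cost of the last subproblem, if it exists, can be found in time*
$$(2\rho m)^{O(\rho)}\,K^{1/2+2^{-\rho}}\log^{3/2}K .$$
*In particular, for fixed $0<\varepsilon\le1/2$, time $O(m^{O(\log(1/\varepsilon))}K^{1/2+\varepsilon})$ suffices.*

**Proof.** Put $b=\lceil K^{2^{-\rho}}\rceil$ and process the subproblems in order. For an elementary $v$, the only candidate is its solution. Otherwise, the candidates are the solutions of $v$ whose immediate parts belong to the lists $A(\cdot)$ already computed. Let $A(v)$ hold the $b$ cheapest candidates, or all of them if there are fewer. Let $E(v)$ hold the remaining $O(b^2)$ candidates. Call the members of the lists $A(v)$ *basic*. Every subtree of a basic solution is basic.

We give each solution an *order*. Members of $A(v)$ have order $0$, and members of $E(v)$ have order $1$. Any other solution of a choice has the order of its part. Any other solution of a combination, with parts of orders $x$ and $y$, has order $\max\{x,y\}$ if $x\ne y$, and order $x+1$ if $x=y$. By induction, a solution of order $x\ge1$ contains $2^{x-1}$ disjoint subtrees belonging to lists $E(\cdot)$.

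*For every solution $Z$ of order greater than $\rho$, there are $K$ solutions of the same subproblem, of order at most $\rho$, that cost no more than $Z$.* We use induction on the number of non-basic subtrees of $Z$. Choose $2^\rho$ disjoint subtrees belonging to lists $E(v)$. Replace each, independently, by any of the $b$ members of the corresponding $A(v)$. This gives $b^{2^\rho}\ge K$ distinct solutions that cost no more than $Z$. Each has fewer non-basic subtrees, because the inserted subtrees are basic and those containing them were non-basic already. If all these solutions have order at most $\rho$, we are done. Otherwise, apply the induction hypothesis to one of larger order.

It therefore suffices to consider solutions of order at most $\rho$. Let $D(v,x)$ be the set of solutions of $v$ of order $x$. Then $D(v,0)=A(v)$. If $v$ is formed from $u$ and $u'$, and $x\ge1$, then $D(v,x)$ is the disjoint union of the following terms:

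- $E(v)$, if $x=1$;
- for a choice, $D(u,x)$ and $D(u',x)$;
- for a combination, $D(u,y)\times D(u',x)$ and $D(u,x)\times D(u',y)$ for each $y<x$, and also $D(u,x-1)\times D(u',x-1)$ if $x\ge2$.

Build a network whose nodes are stacks of pairs $(v,x)$. A new origin has zero-cost arcs to the one-element stacks formed by the last subproblem and an order $x\le\rho$. The empty stack is the destination.

From a stack with top $(v,x)$, each member of $A(v)$ (if $x=0$) or of $E(v)$ (if $x=1$) gives an arc that removes the top and has that member's cost. Every other term above gives a zero-cost arc that replaces the top by the one or two pairs of the term. A pair of smaller order goes on top, with a fixed rule for ties. Since the unions are disjoint, paths correspond one to one, with equal costs, to solutions of order at most $\rho$.

Every arc preserves the property that an entry with $k$ entries below it has order at most $\rho-k$. We keep only such stacks, which have height at most $\rho+1$. The network then has $(2\rho m)^{O(\rho)}b^2$ arcs. It is acyclic: numbering the subproblems in order, the sum of $3^v$ over the stack decreases along each arc between stacks. Theorem 2 gives the stated bound, since $b\le2K^{2^{-\rho}}\le2\sqrt K$. ∎

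## 5. A lower bound.

A *totally ordered commutative monoid* is a totally ordered set with an associative and commutative addition and a zero, in which $a\le b$ implies $a+c\le b+c$. Ordinary, lexicographic and bottleneck costs are examples.

Call a deterministic selection algorithm *algebraic* if it handles costs only by adding and comparing them, and if it returns a $K$-th best path on every acyclic network over every such monoid. The KBP algorithm is algebraic. Its proof in the acyclic case uses no other property of the costs, and $\infty$ is only a symbol.

The Vandermonde weights below follow the lower bounds for linear degeneracy testing of Erickson (1999) and Ailon and Chazelle (2005).

**Theorem 5.** *Fix $\gamma\ge1$. For all large $m$ and $m\le K\le m^\gamma$, every algebraic algorithm performs $\Omega(\sqrt{mK})$ additions on some acyclic network with at most $m$ arcs. The constant depends only on $\gamma$.*

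**Proof.** Put
$$j=\lceil\gamma\rceil,\qquad k=2j+1,\qquad N=\lfloor(K/m)^{1/(2j)}\rfloor,\qquad q=\lfloor m/(2kN)\rfloor .$$
Then $1\le N\le\sqrt m$ and $q=\Theta(m/N)$. Join $s$ to $t$ by $q$ internally disjoint chains. Each chain is a series of $k$ bundles of $N$ parallel arcs. This uses at most $m/2$ arcs and gives $qN^k<K$ paths.

Number the arcs of each bundle by $x=0,\dots,N-1$. If the $i$-th bundle of a chain goes from $u$ to $v$, give its arc $x$ the integer vector
$$w=(\mathbf e_v-\mathbf e_u;\ x,\ xi,\ \dots,\ xi^{j-1}),$$
where $\mathbf e_v$ is the unit vector of node $v$. Order the vectors lexicographically, with the coordinate of $t$ first. Extend $w$ additively to multisets of arcs.

All paths agree in the node coordinates, and each remaining coordinate takes at most $k^jN$ values. Thus some vector $T>0$ is the weight of at least
$$qN^k/(k^jN)^j=\Omega(mN^j)=\Omega(\sqrt{mK})$$
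paths. Call these paths *critical*. Add a separate zero-cost subnetwork so that exactly $K-1$ paths are cheaper than $T$. By binary expansion of the required number of paths, $O(\log K)\le m/2$ arcs suffice. We treat each added arc as the empty multiset.

We need the following property.

(P) *Let $Y'$ be a proper subset of a critical path, and let $Y$ be a multiset with $w(Y)=w(Y')$. Then $Y$ and $Y'$ have equally many arcs in each bundle. If also $|Y'|\le j$, then $Y=Y'$.*

By the node coordinates, the count of $Y$ minus the count of $Y'$ in a bundle is constant along each chain, and these constants sum to zero. Since $Y'$ misses a bundle of every chain, the constants are nonnegative. Hence they all vanish. The second assertion follows because any $j$ of the vectors $(1,i,\dots,i^{j-1})$ are linearly independent.

For a critical path $Q$, say that $Q$ *marks* $Y$ if $Y$ is a subset of $Q$ with more than $j$ arcs. No multiset is marked by two critical paths $Q$ and $Q'$: property (P), applied to $Q\setminus Y$ and $Q'\setminus Y$, would give $Q=Q'$.

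Define a total preorder $\preceq_Q$ on multisets. Compare them first by $w$, and in case of equality put those marked by $Q$ before the others. We claim that
$$Y\preceq_QY'\quad\Longrightarrow\quad Y+Z\preceq_QY'+Z .$$
This is immediate unless $w(Y)=w(Y')$ and $Y'+Z$ is marked. In that case $Y'\subseteq Q$, and we show that $Y=Y'$. If $|Y'|\le j$, this is (P). Otherwise $Y'$ is marked, so $Y$ is marked too. Both are then subsets of $Q$ of equal weight. Either both equal $Q$, or (P) shows that they use the same bundles. This proves the claim.

The equivalence classes of $\preceq_Q$ therefore form a totally ordered commutative monoid $\Gamma_Q$. Over $\Gamma_Q$, exactly $K-1$ paths are cheaper than $Q$, and no other path has the same cost. The only correct output is $Q$.

Now run the algorithm with the vector costs $w$. Every value it holds is the sum of a multiset of arcs. The initial multisets have at most one arc, so they are unmarked, and each addition creates one new multiset. Suppose the number of additions is at most the number of critical paths minus two. Then two critical paths $Q\ne Q'$ mark none of these multisets. Over $\Gamma_Q$ and over $\Gamma_{Q'}$, every comparison has the same outcome as over $w$. So the algorithm returns the same path in both cases, a contradiction. ∎

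Theorem 5 does not cover algorithms that use subtraction, hashing or other properties of numbers. Such tools have recently beaten meet in the middle for $k$-SUM with odd $k$ (Chan et al. (2026)). For unrestricted algorithms we have only a conditional statement. Put the $k$ lists of a $k$-SUM instance, each with $N$ numbers, on the bundles of one chain. Binary search on $K\le N^k$ decides whether some path has cost zero. Thus a selection algorithm with time $m^{O(1)}K^{1/2-\varepsilon}$ would solve $k$-SUM in $N^{k/2-\varepsilon k+O(1)}$ time, contradicting the $k$-SUM conjecture for large even $k$.

## 6. Conclusions.

In an acyclic or nonnegative network with $K\ge m$, the $K$-th best path can be found in $O(\sqrt{mK}\log^{3/2}K)$ time, and the $K$ best paths can be ranked within that much memory. ZIO policies are a special case with $m=O(n^2)$. The ranking method for a fixed number of additive side constraints admits the same square-root saving. Among algebraic algorithms, the selection time is optimal up to the logarithmic factor when $K$ is polynomial in $m$.

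Three questions remain open. The first is whether the logarithmic factor can be removed. The second is whether Theorem 4 can be improved to $m^{O(1)}\sqrt K$, up to logarithmic factors. The third is whether a bound sublinear in $K$ holds for loopless paths in networks with cycles. There the possible continuations of a prefix depend on more than its last node, so our shared lists do not apply.

## References.

Ailon, N., Chazelle, B., 2005. Lower bounds for linear degeneracy testing. Journal of the ACM 52, 157-171.

Bellman, R., Kalaba, R., 1960. On kth best policies. Journal of the SIAM 8, 582-588.

Bentley, J. L., 1980. Multidimensional divide-and-conquer. Communications of the ACM 23, 214-229.

Bille, P., Landau, G. M., Raman, R., Sadakane, K., Satti, S. R., Weimann, O., 2015. Random access to grammar-compressed strings and trees. SIAM Journal on Computing 44, 513-539.

Byers, T. H., Waterman, M. S., 1984. Determining all optimal and near-optimal solutions when solving shortest path problems by dynamic programming. Operations Research 32, 1381-1384.

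Chan, T. M., Itakura, R., Ma, Z., Yu, Y., 2026. 3SUM made simpler (without matrix multiplication), k-SUM hypothesis refuted for odd k, and real 3SUM/APSP derandomized. arXiv:2610.42012.

Eppstein, D., 1998. Finding the k shortest paths. SIAM Journal on Computing 28, 652-673.

Eppstein, D., 2014. k-best enumeration. arXiv:1412.5075.

Erickson, J., 1999. Lower bounds for linear satisfiability problems. Chicago Journal of Theoretical Computer Science 1999 (8).

Esparza, J., Ganty, P., Kiefer, S., Luttenberger, M., 2011. Parikh's theorem: a simple and direct automaton construction. Information Processing Letters 111, 614-619.

Frederickson, G. N., Johnson, D. B., 1982. The complexity of selection and ranking in X+Y and matrices with sorted columns. Journal of Computer and System Sciences 24, 197-208.

Garey, M. R., Johnson, D. S., 1979. Computers and Intractability. Freeman.

Handler, G. Y., Zang, I., 1980. A dual algorithm for the constrained shortest path problem. Networks 10, 293-309.

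Horowitz, E., Sahni, S., 1974. Computing partitions with applications to the knapsack problem. Journal of the ACM 21, 277-292.

Huang, L., Chiang, D., 2005. Better k-best parsing. Proceedings of the Ninth International Workshop on Parsing Technology, 53-64.

Minato, S., Banbara, M., Horiyama, T., Kawahara, J., Takigawa, I., Yamaguchi, Y., 2022. Interval-memoized backtracking on ZDDs for fast enumeration of all lower cost solutions. arXiv:2201.08118.

Retel Helmrich, M. J., Jans, R., van den Heuvel, W., Wagelmans, A. P. M., 2015. The economic lot-sizing problem with an emission capacity constraint. European Journal of Operational Research 241, 50-62.

Schroeppel, R., Shamir, A., 1981. A $T=O(2^{n/2})$, $S=O(2^{n/4})$ algorithm for certain NP-complete problems. SIAM Journal on Computing 10, 456-464.

Sedeño-Noda, A., n.d. Ranking zero-inventory ordering policies. Manuscript, Universidad de La Laguna.

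Sleator, D. D., Tarjan, R. E., 1983. A data structure for dynamic trees. Journal of Computer and System Sciences 26, 362-391.

Tziavelis, N., Gatterbauer, W., Riedewald, M., 2022. Any-k algorithms for enumerating ranked answers to conjunctive queries. arXiv:2205.05649.

Tziavelis, N., Carmeli, N., Gatterbauer, W., Kimelfeld, B., Riedewald, M., 2023. Efficient computation of quantiles over joins. Proceedings of PODS 2023; arXiv:2305.16525.

Wagner, H. M., Whitin, T. M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89-96.

Zangwill, W. I., 1969. A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. Management Science 15, 506-527.
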